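# Removing Entropy Risk from a POMDP by Clustering Observations: Tight Bounds on the Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-aware agent that gathers information may judge a plan by the Conditional Value at Risk ($CVaR$) of its future belief entropy. Clustering observations has been proposed as a way to simplify this objective, with the clusters taken as given. We ask how much of the risk disappears when the clusters are chosen, and how much entropy this costs. For a fixed action sequence of length $L$, all of the risk can be removed. Clusters of two histories keep the cumulative entropy within $L$ bits of its original mean on every run, and this constant is optimal. Controlling each time step separately costs more. For $N$ states, $L\le N$ and risk level $\alpha\le1/2$, we determine the worst-case price up to an absolute additive constant. It is $\log\min\{L,\ R^2\log(2+L/R^2),\ R^2\log(1/\alpha)\}$, where $R=\log N$. The upper bound rests on a causal rounding theorem of Spencer type. For closed-loop policies, the risk that survives is that of the conditional mean entropy given the actions, up to a term independent of $N$.

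## 1 Intro

An agent that explores or localizes itself wants to end up well informed. In a partially observable Markov decision process (POMDP), this goal is expressed by taking minus the belief entropy as the reward. A plan with low expected entropy can still leave the agent lost on a sizable fraction of its runs. This motivates replacing the expectation by a tail measure such as $CVaR$ [1]. Related criteria have recently appeared in Bayesian experimental design [2,3].

Entropy is expensive to evaluate, so planners simplify it. Barenboim and Indelman [4] merge observations into clusters of size $K$ and show that the expected posterior entropy rises by at most $\log K$. Nutov and Indelman [5] bring this simplification to $CVaR$ planning and study it through the risk envelope. They state a one-step $\log K$ bound for the lower tail of a particle estimate of the entropy. Pariente and Indelman [6,7] bound the change in $CVaR$ caused by a simplified model. In these works, the effect of a simplification is an error to be bounded.

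Under a risk measure, clustering can also improve the objective. Pooling an unfavorable observation with a favorable one adds a little entropy, but it averages out the tail. We therefore ask: *how close to the original mean can a clustering bring the $CVaR$ of the entropy?* We study exact entropies and their upper tail, which is the undesirable one for this reward. We do not use the bound of [5].

Without clustering, the gap between $CVaR$ and mean can be of order $\log N$ per step. We show that a suitable clustering reduces it to one bit per step for the cumulative entropy. We also determine how the answer changes when every step must be controlled separately.

Several of our tools have established sources. Realizing a convex decomposition by a signal is the splitting argument of information design [8]. Splitting into the vertices of a polytope, so that given conditional means stay fixed, is used for perfect privacy by Rassouli and Gündüz [9]. Our one-step bound is a short combination of that idea with the inequality behind [4]. The main work is in the sequential problem, where a released label cannot be withdrawn.

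For that problem we adapt methods developed around Spencer's discrepancy theorem [10]: the freezing of tight constraints from Lovett and Meka [11], and the potential and trace argument of Levy, Ramadas and Rothvoss [12]. Unbiased rounding of a single given vector or measure is studied in [13,14]. Our rounding must be repeated after every observation without accumulating error. The lower bound uses a property of random sign vectors that is familiar from random polytopes [15]. We know of no earlier treatment of the question above.

Our contributions are: (a) the exact worst-case price of removing the risk of the return, for clusterings with and without memory; (b) upper and lower bounds on the price of controlling every step, which match up to an additive constant; (c) a characterization of the risk that remains under a closed-loop policy.

## 2 Preliminaries and notations

### 2.1 POMDP

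We consider a POMDP with finite state, action and observation spaces $\mathcal X,\mathcal A,\mathcal Z$, initial belief $b_0$ and horizon $L$. Action $a_{t-1}$ leads to state $x_t$ and observation $z_t$. The belief $b_t=\psi(b_{t-1},a_{t-1},z_t)$ is obtained by Bayes' rule. Until Section 3.4 the actions form a fixed sequence, which we call a *plan*.

Logarithms are natural, so one bit is $\log2$. With $\mathcal H$ the Shannon entropy, put
$$h_t\triangleq\mathcal H(b_t),\qquad m_t\triangleq\mathbb Eh_t,\qquad J\triangleq\sum_{t=1}^Lh_t .$$
Up to a constant, $-J$ is the return for the reward $-\mathcal H$.

Let $\Omega_t$ be the set of histories $z_{1:t}$ of positive probability. For a distribution $\nu$ on $\Omega_t$ and a function $f$ of $z_{1:L}$, write
$$\nu[f]\triangleq\sum_{\omega\in\Omega_t}\nu(\omega)\,\mathbb E[f\mid z_{1:t}=\omega].$$
The one-step extension of $\nu$ is $\nu^+(\omega,z)\triangleq\nu(\omega)\,\mathbb P(z_{t+1}=z\mid z_{1:t}=\omega)$. By the tower property, $\nu^+[f]=\nu[f]$.

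### 2.2 Conditional Value at Risk

For a cost $W$ on a finite probability space and $\alpha\in[0,1]$, we define $CVaR$ through its risk envelope:
$$\rho_\alpha(W)\triangleq\max_{\xi\in\mathcal U_\alpha}\mathbb E[\xi W],\qquad \mathcal U_\alpha\triangleq\{\xi\ge0:\ \alpha\xi\le1,\ \mathbb E\xi=1\}.\tag{1}$$
In the reward convention of [5], this is $-CVaR_\alpha(-W)$. It equals the mean at $\alpha=1$ and the worst case at $\alpha=0$.

One risk ratio will be used repeatedly. Let $F=\{W>\mathbb EW\}$ and $\xi_W=1+(1-\alpha)(\mathbf 1_F-\mathbb P(F))$. Then $0\le\xi_W\le2-\alpha$, so $\xi_W\in\mathcal U_\alpha$, and
$$\rho_\alpha(W)\ \ge\ \mathbb E[\xi_WW]=\mathbb EW+\tfrac{1-\alpha}{2}\,\mathbb E|W-\mathbb EW|.\tag{2}$$

## 3 Approach

### 3.1 Clusterings and Their Beliefs

A *clustering* releases at each time $t$ a label $y_t$ from a finite set. The label is drawn with fresh randomness from a distribution that depends on $(z_{1:t},y_{1:t-1})$. The clustering is *local* if this distribution depends only on $(z_t,y_{1:t-1})$. The cluster, the simplified belief and its entropy are
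$$\mu_t\triangleq\mathbb P(z_{1:t}=\cdot\mid y_{1:t}),\qquad \bar b_t\triangleq\mathbb P(x_t=\cdot\mid y_{1:t}),\qquad \bar h_t\triangleq\mathcal H(\bar b_t).$$
We put $\bar J\triangleq\sum_{t=1}^L\bar h_t$. A statement holds *surely* if it holds for every label sequence of positive probability. The *width* of a clustering is the largest support size of any $\mu_t$.

The abstract observation model of [4,5] averages the likelihood over each block of a partition of $\mathcal Z$. Its belief is $\bar b_t$ for the local clustering that reports the block containing $z_t$.

Given $z_{1:t}$, the labels $y_{1:t}$ are independent of the states and of later observations. Hence $\mu_t[f]=\mathbb E[f\mid y_{1:t}]$, and the law of $z_{1:t}$ given $y_{1:t-1}$ is $\mu_{t-1}^+$. Our first lemma is a pathwise form of the bound in [4].

**Lemma 1.** *Every clustering surely satisfies $\mu_t[h_t]\le\bar h_t\le\mu_t[h_t]+\log|\operatorname{supp}\mu_t|$.*

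*Proof.* Condition on a value of $y_{1:t}$. Then $\bar h_t-\mu_t[h_t]$ is the mutual information between $x_t$ and $z_{1:t}$, which lies between $0$ and $\mathcal H(\mu_t)$. □

In particular $\rho_\alpha(\bar h_t)\ge m_t$ and $\rho_\alpha(\bar J)\ge\mathbb EJ$. No clustering can beat the original mean, so we measure prices from it.

**Lemma 2.** *Fix $y_{1:t-1}$, and let $\mu_{t-1}^+=\sum_j\lambda_j\nu^j$ be a finite convex combination of distributions. The next label can be drawn so that $y_t=j$ with conditional probability $\lambda_j$, and then $\mu_t=\nu^j$. In particular, for any functions $f_1,\dots,f_d$ one can ensure that $\mu_t[f_i]=\mu_{t-1}[f_i]$ for all $i$ and $|\operatorname{supp}\mu_t|\le d+1$.*

*Proof.* On history $\omega$, release $j$ with probability $\lambda_j\nu^j(\omega)/\mu_{t-1}^+(\omega)$ and apply Bayes' rule. For the second claim, the distributions $\nu$ on $\Omega_t$ with $\nu[f_i]=\mu_{t-1}[f_i]$ form a polytope containing $\mu_{t-1}^+$. It is defined by nonnegativity and $d+1$ equations, so each vertex has at most $d+1$ nonzero entries. Decompose $\mu_{t-1}^+$ into vertices. □

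### 3.2 Removing the Risk of the Return

**Myopic Case.** Apply Lemma 2 at $t=1$ to the single function $h_1$. Each label is then compatible with at most two observations, whose posterior entropies average to $m_1$. By Lemma 1,
$$m_1\le\bar h_1\le m_1+\log2\quad\text{surely}.\tag{3}$$
All risk ratios, at all levels $\alpha$, now give the same value to within one bit.

Randomization serves only to split atoms. Suppose instead that $z_1$ has a nonatomic law on a Euclidean space, and let $f=h_1-m_1$ be nonzero with positive probability. The measure $|f|\,d\mathbb P$ is nonatomic and gives equal mass to $\{f>0\}$ and $\{f<0\}$. Any two nonatomic probability measures on standard Borel spaces are Borel isomorphic [16, Theorem 17.41]. So some Borel bijection $\phi$ between these two sets preserves $|f|\,d\mathbb P$. Take the pairs $\{z,\phi(z)\}$ as clusters, and leave the zeros of $f$ as singletons. Then $f$ integrates to zero over every Borel union of clusters. Thus (3) holds for a deterministic partition with $K\le2$.

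**Non-myopic Case.** Over several steps, the price depends on whether the clustering remembers what it has withheld.

**Theorem 1.** *Consider any POMDP and any plan.*

*(i) Some clustering of width at most two surely satisfies*
$$\mathbb EJ\le\bar J\le\mathbb EJ+L\log2 .$$

*(ii) Some local clustering, in which each label is compatible with at most two values of the current observation, surely satisfies*
$$\mathbb EJ\le\bar J\le\mathbb EJ+\tfrac{L(L+1)}2\log2 .$$

*Both constants are optimal for every $L$ and every $\alpha<1$, even with clusters of unrestricted size. That is, on some instance every clustering has $\rho_\alpha(\bar J)\ge\mathbb EJ+L\log2$, and on some instance every local clustering has $\rho_\alpha(\bar J)\ge\mathbb EJ+\frac{L(L+1)}2\log2$.*

Appendix A.1 contains the proof. On the first of these instances, the original gap $\rho_\alpha(J)-\mathbb EJ$ equals $\frac L2\log(|\mathcal X|/2)$ for $\alpha\le1/2$. The amount of risk removed is therefore unbounded.

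Theorem 1 has a consequence for planning. Suppose each plan is scored by the infimum of $\rho_\alpha(\bar J)$ over clusterings. This score lies in $[\mathbb EJ,\mathbb EJ+L\log2]$ for every $\alpha$. The best-scoring plan is then within $L$ bits of optimal for the *risk-neutral* problem, however risk-averse the objective was meant to be.

### 3.3 Removing the Risk at Every Time Step

Theorem 1 allows high entropy at one time to be offset at another. An agent that must stay localized throughout needs a bound for each $t$. Define its worst-case price by
$$\Delta_\alpha(L,N)\triangleq\sup\ \inf\ \max_{1\le t\le L}\big[\rho_\alpha(\bar h_t)-m_t\big].$$
The supremum is over POMDPs with at most $N$ states and plans of length $L$. The infimum is over clusterings.

Lemma 2 can preserve all $L$ means exactly, using width $L+1$. Much narrower clusters suffice if a small error is allowed.

**Theorem 2.** *Let $f_1,\dots,f_\ell$ be functions of $z_{1:L}$ with values in $[0,R]$, where $R>0$. For every integer $n\ge1$ and every $\tau>0$, there is a clustering of width at most*
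$$n+2+2\ell\,e^{-n\tau^2/R^2}$$
*that surely satisfies $\mu_t[f_s]\le\mathbb Ef_s+\tau$ for all $s$ and $t$.*

The proof is in Appendix A.2. A suitable $n$ gives width $O\big(1+(R/\tau)^2\log(2+\ell\tau^2/R^2)\big)$, the rate associated with Spencer's theorem. Here the rounding is also unbiased and causal, and its error does not grow with the number of observations.

We can now state the main result.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For $L\ge1$, $N\ge2$ and $0\le\alpha\le1/2$, put $R=\log N$ and*
$$\Lambda\triangleq\min\Big\{L,\ \ R^2\log\Big(2+\frac L{R^2}\Big),\ \ R^2\log\frac1\alpha\Big\},$$
*where $\log(1/0)=\infty$. Then*
$$\min\{\log\Lambda,\ c\log N\}-C\ \le\ \Delta_\alpha(L,N)\ \le\ \log(4\Lambda+3)+1.\tag{4}$$
*In particular, if $L\le N$ or $\alpha\ge1/N$, then $\Delta_\alpha(L,N)=\log\Lambda+O(1)$ with an absolute error term. Moreover, $\lim_{N\to\infty}\Delta_\alpha(L,N)=\log(L+1)$ for every $L$ and every $\alpha<1$.*

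The upper bounds are proved in Appendix A.3 and the lower bounds in Appendix A.4.

The price grows as $\log L$ until the horizon reaches about $\log^2N$. At a fixed level $0<\alpha\le1/2$ it then stays at $2\log\log N+O_\alpha(1)$, however long the horizon. For a guarantee on every run, that is $\alpha=0$, it keeps growing slowly. For large $N$ and $\log^3N\le L\le N$, it equals $2\log\log N+\log\log L+O(1)$.

### 3.4 Closed-Loop Policies

Now let $a_t=\pi_t(z_{1:t})$ for $0\le t<L$, and let $a_L$ be a dummy constant. Lemmas 1 and 2 hold unchanged. A clustering is *executable* if each $a_t$ is a function of $y_{1:t}$, so that an agent who sees only labels can follow the policy. Such a clustering cannot hide what the actions disclose. Define
$$\hat h_t\triangleq\mathbb E[h_t\mid a_{0:t}].$$

**Theorem 4.** *Let $|\mathcal A|\ge2$. Every executable clustering satisfies $\rho_\alpha(\bar h_t)\ge\rho_\alpha(\hat h_t)$ for all $t$ and $\alpha$. Some executable clustering surely satisfies*
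$$\hat h_t\le\bar h_t\le\hat h_t+\max\{L-1-t,\,0\}\log|\mathcal A|+\log3,\qquad 1\le t\le L.\tag{5}$$
*For $L\ge3$, $\alpha<1$ and $\varepsilon>0$, there are a POMDP and a policy for which every executable clustering has $\max_t[\rho_\alpha(\bar h_t)-\rho_\alpha(\hat h_t)]\ge(L-2)\log|\mathcal A|-\varepsilon$.*

Appendix A.5 gives the proof. The last statement shows that the largest error in (5) is optimal to within $\log3$.

## 4 Conclusion

We determined how much entropy must be accepted in order to remove entropy risk by clustering. For the return of a plan, the price is one bit per step. For control at every step, it is given by Theorem 3. Under feedback, the risk disclosed by the actions remains.

The simplified beliefs are exact posteriors, so these results provide filters whose entropy is guaranteed on every run. They also show that a low simplified $CVaR$ is weak evidence that the original plan is safe, even when the clusters have only two elements.

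Our constructions use conditional expectations of future entropies, and we make no claim that they accelerate planning. We have not treated particle estimators, and the constants $c$ and $C$ are far from optimized. When $\Lambda>N^c$, (4) and the trivial bound $\Delta_\alpha\le\log N$ determine the price only up to a constant factor.

## A Appendix

Several lower bounds use the following POMDP, denoted $\mathcal M(M,Q)$. Its states are pairs $(i,j)\in[M]\times[Q]$, where $[M]=\{1,\dots,M\}$. The coordinate $i$ is uniform, never changes, and is the observation. An action is a set $S\subseteq[M]$. It redraws $j$ uniformly if $i\in S$, and sets $j=1$ otherwise.

Put $r=\log Q$, and let $S_t$ be the action leading to time $t$. We identify a history with $i$. Under any clustering, $\mu_t$ is then a martingale of distributions on $[M]$, started at the uniform distribution $\mu_0=u$, and
$$\bar h_t-m_t=\mathcal H(\mu_t)+r\big(\mu_t(S_t)-u(S_t)\big).\tag{6}$$

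### A.1 Proof of Theorem 1

**Part (i).** Let $J_t=\sum_{s=t}^Lh_s$, with $J_{L+1}=0$. At time $t$, apply Lemma 2 to the single function $J_t$. The width is at most two, and $\mu_t[J_t]=\mu_{t-1}[J_t]$. Hence
$$\sum_{t=1}^L\mu_t[h_t]=\sum_{t=1}^L\big(\mu_{t-1}[J_t]-\mu_t[J_{t+1}]\big)=\mathbb EJ .$$
Lemma 1 completes the proof.

**Part (ii).** Let $V_t(b)=\sum_{s=t}^L\mathcal H(x_s\mid z_{t+1:s})$, where the conditional entropies are computed in the original model started from $x_t\sim b$. Then $V_L=\mathcal H$, $V_0(b_0)=\mathcal H(b_0)+\mathbb EJ$, and
$$V_{t-1}(b)=\mathcal H(b)+\mathbb E_zV_t(\psi(b,a_{t-1},z)).$$
Conditioning on a binary variable lowers each conditional entropy by an amount in $[0,\log2]$. So $V_t$ at a mixture of two beliefs exceeds the corresponding average of $V_t$ by an amount in $[0,(L-t+1)\log2]$.

Given $y_{1:t-1}$, apply the vertex decomposition from Lemma 2 to the law of $z_t$ alone, preserving the mean of $z\mapsto V_t(\psi(\bar b_{t-1},a_{t-1},z))$. The resulting clustering is local, and $\bar b_t$ is a mixture of at most two of the beliefs $\psi(\bar b_{t-1},a_{t-1},z)$. Therefore
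$$0\le V_t(\bar b_t)-V_{t-1}(\bar b_{t-1})+\mathcal H(\bar b_{t-1})\le(L-t+1)\log2 .$$
The middle terms sum over $t=1,\dots,L$ to $\bar J-\mathbb EJ$.

**Optimality.** We give two instances on which
$$\bar J-\mathbb EJ=\sum_{t=1}^Lc_t\Big(\mathcal H\big(\tfrac12+d_t,\tfrac12-d_t\big)+rd_t\Big),\tag{7}$$
with constants $c_t\ge1$ and random $d_t\in[-\frac12,\frac12]$ satisfying $\mathbb Ed_t=0$ and $\mathbb E[d_sd_t]\ge0$.

For general clusterings, take $\mathcal M(2,Q)$ with $S_t=\{1\}$ for all $t$. By (6), equation (7) holds with $c_t=1$ and the martingale $d_t=\mu_t(1)-\frac12$.

For local clusterings, let the state acquire at time $t$ an independent component $(i_t,j_t)$ that never changes afterwards. Here $i_t$ is uniform on $\{1,2\}$. The coordinate $j_t$ is uniform on $[Q]$ if $i_t=1$, and equals $1$ otherwise. The observation is $z_t=i_t$. For a local clustering, the likelihood of the labels factors over the components. So the components remain independent given the labels, and the posterior of component $t$ does not change after time $t$. Thus (7) holds with $c_t=L-t+1$ and the martingale differences $d_t=\mathbb P(i_t=1\mid y_{1:t})-\frac12$.

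In either case put $\Gamma=\sum_tc_t$ and $W=\sum_tc_td_t$. Then $\mathbb EW=0$ and
$$\mathbb E\sum_tc_td_t^2\le\mathbb EW^2\le\tfrac\Gamma2\,\mathbb E|W|.$$
Since relative entropy is at most the $\chi^2$ divergence, $\mathcal H(\frac12+d,\frac12-d)\ge\log2-4d^2$. Testing (7) against the risk ratio $\xi_W\le2$ from (2) gives
$$\rho_\alpha(\bar J)-\mathbb EJ\ge\Gamma\log2+\Big(\frac{r(1-\alpha)}2-4\Gamma\Big)\mathbb E|W|.$$
This is at least $\Gamma\log2$ once $r\ge8\Gamma/(1-\alpha)$. □

### A.2 Proof of Theorem 2

We represent each cluster as the average $\bar\nu$ of a tuple $\boldsymbol\nu=(\nu_1,\dots,\nu_n)$ of distributions on $\Omega_t$. Put $\lambda=4\tau/R^2$ and $g_s=\exp(\lambda(f_s-\mathbb Ef_s))$, and define
$$w_s(\boldsymbol\nu)=\prod_{i=1}^n\nu_i[g_s]^{1/2},\qquad\Psi(\boldsymbol\nu)=\sum_{s=1}^\ell w_s(\boldsymbol\nu).$$
Let $\mathcal C_t$ be the compact set of tuples on $\Omega_t$ that satisfy
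$$\Psi(\boldsymbol\nu)\le\ell e^{n\tau^2/R^2},\qquad\bar\nu[f_s]\le\mathbb Ef_s+\tau\quad(1\le s\le\ell).\tag{8}$$

**Construction.** Hoeffding's lemma gives $\mathbb Eg_s\le e^{\lambda^2R^2/8}=e^{2\tau^2/R^2}$. So the unique tuple on the one-point set $\Omega_0$ lies in $\mathcal C_0$.

Suppose that $\mu_{t-1}=\bar\nu$ with $\boldsymbol\nu\in\mathcal C_{t-1}$. Extension preserves every quantity in (8), so $\boldsymbol\nu^+=(\nu_1^+,\dots,\nu_n^+)\in\mathcal C_t$. Write $\boldsymbol\nu^+$ as a finite convex combination of extreme points of the convex hull of $\mathcal C_t$. These points belong to $\mathcal C_t$. Averaging each tuple gives a decomposition of $\mu_{t-1}^+$, which Lemma 2 implements.

By induction, every $\mu_t$ is the average of such an extreme point and satisfies the required inequalities. It remains to bound the support of an extreme point $\boldsymbol\nu$.

**Few constraints are tight.** Call $s$ *tight* if $\bar\nu[f_s]=\mathbb Ef_s+\tau$, and let $k$ be the number of tight indices. For a tight $s$, Jensen's inequality gives
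$$w_s\ge\exp\Big(\frac\lambda2\sum_i\big(\nu_i[f_s]-\mathbb Ef_s\big)\Big)=e^{2n\tau^2/R^2}.$$
By (8), $k\le\ell e^{-n\tau^2/R^2}$.

**Many directions have nonpositive curvature.** Let $\mathcal V_i$ be the space of signed measures on $\operatorname{supp}\nu_i$ with total mass zero. Put $\mathcal V=\bigoplus_i\mathcal V_i$ and
$$d=\dim\mathcal V=\sum_i|\operatorname{supp}\nu_i|-n.$$
For $v\in\mathcal V$, let $\kappa_{is}(v)=v_i[g_s]/\nu_i[g_s]$. Expanding the square roots gives
$$\Psi(\boldsymbol\nu+\varepsilon v)=\Psi(\boldsymbol\nu)+\frac\varepsilon2\sum_{s,i}w_s\kappa_{is}(v)+\frac{\varepsilon^2}8\big(A(v)-2B(v)\big)+O(\varepsilon^3),\tag{9}$$
where
$$A(v)=\sum_sw_s\Big(\sum_i\kappa_{is}(v)\Big)^2,\qquad B(v)=\sum_sw_s\sum_i\kappa_{is}(v)^2 .$$
All $\kappa_{is}$ vanish on $\ker B$. Adding an element of $\ker B$ therefore changes none of $\Psi$, $A$ and $B$.

The spaces $\mathcal V_i$ are orthogonal for $B$. So some complement $\mathcal V'$ of $\ker B$ has a $B$-orthonormal basis in which each vector lies in a single $\mathcal V_i$. On each such vector $A=B=1$. In this basis $A$ is positive semidefinite with trace $\dim\mathcal V'$, so at most half of its eigenvalues are $2$ or larger.

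Let $\mathcal V^*$ be the span of $\ker B$ and the eigenvectors with eigenvalue below $2$. Then $\dim\mathcal V^*\ge d/2$. Every $v\in\mathcal V^*$ either lies in $\ker B$ or satisfies $A(v)<2B(v)$.

**The support bound.** Suppose that $d/2>k+1$. Then some nonzero $v\in\mathcal V^*$ makes the linear term of (9) vanish and has $\sum_iv_i[f_s]=0$ for every tight $s$. For small $\varepsilon>0$, both $\boldsymbol\nu+\varepsilon v$ and $\boldsymbol\nu-\varepsilon v$ are tuples of distributions satisfying (8). This contradicts extremality. Hence $d\le2k+2$, and $|\operatorname{supp}\bar\nu|\le n+d\le n+2+2k$. □

### A.3 Proof of Theorem 3: Upper Bounds

Denote the three terms in $\Lambda$ by $\Lambda_1,\Lambda_2,\Lambda_3$. We give one clustering for each.

**First term.** At every step, apply Lemma 2 to $h_1,\dots,h_L$. Then $\mu_t[h_t]=m_t$, and the width is at most $L+1$. Lemma 1 gives $\Delta_\alpha\le\log(L+1)$ for all $\alpha$.

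**Second term.** Apply Theorem 2 with $f_s=h_s$, $\tau=1$ and $n=\lceil\Lambda_2\rceil$. Since $Le^{-n/R^2}\le R^2\le\Lambda_2/\log2$, the width is at most $4\Lambda_2+3$. Lemma 1 gives $\bar h_t\le m_t+1+\log(4\Lambda_2+3)$ surely.

**Third term.** Let $\alpha>0$ and $n=\lceil\Lambda_3\rceil$. Suppose that $\mu_{t-1}$ is the empirical distribution of $n$ histories, as it is at time $0$. Extend each history independently according to the model. The mean of the new empirical distribution is $\mu_{t-1}^+$, so Lemma 2 implements this step. In the resulting clustering, $\mu_t$ is the empirical distribution of $n$ independent histories.

Let $W=\mu_t[h_t]-m_t$. For $\xi\in\mathcal U_\alpha$ and $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
$$e^{\lambda\mathbb E[\xi W]}\le\mathbb E[\xi e^{\lambda W}]\le\alpha^{-1}e^{\lambda^2R^2/(8n)}.$$
Optimizing $\lambda$ yields $\rho_\alpha(W)\le R\sqrt{\log(1/\alpha)/(2n)}\le1$. Lemma 1 gives $\Delta_\alpha\le1+\log(\Lambda_3+1)$. □

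### A.4 Proof of Theorem 3: Lower Bounds

For a distribution $\mu$ on $[M]$, write $D(\mu)=\log M-\mathcal H(\mu)$. This function is convex and measures how much a cluster reveals about $i$. We first construct a short list of tests that detects any such information.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $M\ge2$, $\gamma\ge1$ and $\beta>0$ satisfy*
$$\beta(1+\log M)\le\tfrac12,\qquad2M\beta^2\le\gamma.\tag{10}$$
*There is a nonempty list of at most $C_0Me^{2\gamma}$ vectors $\sigma\in\{\pm1\}^M$ such that, for every $\mu$, at least a fraction $e^{-\gamma}/288$ of the list satisfies $\langle\sigma,\mu-u\rangle\ge\beta D(\mu)$.*

*Proof.* Fix $\mu$, and put $x_i=M\mu(i)$ and $v=\mu-u$. Let $w_i=\log x_i$ if $x_i\ge1$, and $w_i=-1$ otherwise. In both cases,
$$x_i\log x_i-x_i+1\le(x_i-1)w_i,\qquad w_i^2\le1+x_i,\qquad|w_i|\le1+\log M .$$
Summing the first inequality gives $D(\mu)\le\langle w,v\rangle$. By (10), the vector $\theta=\beta w$ has $\|\theta\|_\infty\le\frac12$ and $\|\theta\|_2^2\le\gamma$.

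Under $\mathbb P_\theta$, let the signs $\sigma_i$ be independent with means $\theta_i$, and put $X=\langle\sigma-\theta,v\rangle$. Each $\sigma_i-\theta_i$ has variance at least $3/4$ and modulus at most $3/2$. Its fourth moment is thus at most three times its squared variance, and so $\mathbb E_\theta X^4\le3(\mathbb E_\theta X^2)^2$.

Hölder's inequality now gives $(\mathbb E_\theta|X|)^2\ge\mathbb E_\theta X^2/3$. Since $X$ is centered, Cauchy–Schwarz gives $(\mathbb E_\theta|X|)^2\le4\,\mathbb E_\theta X^2\;\mathbb P_\theta(X>0)$. Hence $\mathbb P_\theta(X\ge0)\ge1/12$, which also holds when $X$ vanishes identically.

The density of $\mathbb P_\theta$ with respect to the uniform law $\mathbb P_0$ has second moment $\prod_i(1+\theta_i^2)\le e^\gamma$. Another use of Cauchy–Schwarz yields
$$\mathbb P_0\big(\langle\sigma,v\rangle\ge\beta D(\mu)\big)\ge\mathbb P_0(X\ge0)\ge e^{-\gamma}/144 .$$

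For a class of sets of VC dimension $d$ and $n$ independent samples, the expected largest difference between empirical and true probabilities is $O(\sqrt{d/n})$ [17, Theorem 8.3.23]. Halfspaces in $\mathbb R^M$ have VC dimension $M+1$. So some sample of size $O(Me^{2\gamma})$ from $\mathbb P_0$ approximates every halfspace probability to within $e^{-\gamma}/288$. This sample is the required list. □

**The plan.** Take $\mathcal M(M,Q)$ with $M=2^k$, $k\ge1$, and view $i$ as a string of $k$ bits. Put $\eta=10^{-3}$ and $\beta=4/(\eta r)$. Suppose that $\gamma$ satisfies (10) and
$$1\le\gamma\le\max\{1,\log(1/\alpha)\},\qquad2C_0Me^{2\gamma}\le L.\tag{11}$$

The plan consists of passes $p=0,\dots,k-1$. Pass $p$ occupies the times $t_p<t\le t_{p+1}$, where $t_0=0$. It runs through the list that Lemma 3 provides for $2^{k-p}$ points. Each vector is read as a function $\sigma_t$ of the first $k-p$ bits of $i$, and the action is $S_t=\{i:\sigma_t(i)=1\}$. The total length is at most $2C_0Me^{2\gamma}\le L$, and any remaining actions are arbitrary.

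Fix a clustering. Put $e_t=\bar h_t-m_t$, $\delta=\max_t\rho_\alpha(e_t)$ and $I_p=\mathbb ED(\mu_{t_p})$. By (6),
$$e_t=\log M-D(\mu_t)+\tfrac r2\langle\sigma_t,\mu_t-u\rangle.\tag{12}$$
To keep $e_t$ below $\log M$, the clustering must reveal information. We show that each pass then forces it to reveal about twice as much as before.

**One pass.** Let pass $p$ have length $n$. Dropping $p$ bits lowers $D$ by at most $p\log2$. By Lemma 3, the random set $\mathcal G$ of times $t$ in this pass with
$$\langle\sigma_t,\mu_{t_p}-u\rangle\ge\beta\big(D(\mu_{t_p})-p\log2\big)$$
has at least $ne^{-\gamma}/288$ elements. For $t$ in the pass, define
$$q_t=\frac{1-\eta}n+\eta\,\frac{\mathbf 1\{t\in\mathcal G\}}{|\mathcal G|}.$$
These weights sum to one and depend only on $y_{1:t_p}$. Moreover,
$$\frac{q_t}{\mathbb Eq_t}\le1+\frac{288\eta}{1-\eta}e^\gamma\le1+e^{\gamma-1}.$$
By (11) and $\alpha\le\frac12$, we have $\alpha(1+e^{\gamma-1})\le1$. So $q_t/\mathbb Eq_t$ belongs to the risk envelope, and $\mathbb E[q_te_t]\le\delta\,\mathbb Eq_t$. Summing over the pass gives $\sum_t\mathbb E[q_te_t]\le\delta$.

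Since $D(\mu_t)$ is a submartingale, $\sum_t\mathbb E[q_tD(\mu_t)]\le I_{p+1}$. Since $\mu_t$ is a martingale,
$$\sum_t\mathbb E\big[q_t\langle\sigma_t,\mu_t-u\rangle\big]=\sum_t\mathbb E\big[q_t\langle\sigma_t,\mu_{t_p}-u\rangle\big]\ge\eta\beta\,(I_p-p\log2).$$
Here the constant part of $q_t$ contributes zero, because $\mathbb E\mu_{t_p}=u$. Using (12) and $r\eta\beta/2=2$, we obtain
$$\delta-\log M\ge2I_p-I_{p+1}-2p\log2.\tag{13}$$

**Summing the passes.** Multiply (13) by $2^{-p-1}$ and sum over $p$. We have $I_0=0$, $I_k\le k\log2$ and $\sum_{p\ge0}p2^{-p}=2$. Therefore
$$(1-2^{-k})(\delta-\log M)\ge-2^{-k}k\log2-2\log2\ge-\tfrac52\log2 .$$
Thus every clustering has $\delta\ge\log M-5\log2$.

**Choice of parameters.** Since $\Delta_\alpha\ge0$, we may assume $N\ge4$. Take $Q=\lfloor\sqrt N\rfloor$, so that $r\ge R/3$, and
$$\gamma=\max\Big\{1,\ \min\big\{\tfrac14\log(L/R^2),\ \log(1/\alpha)\big\}\Big\}.$$
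Either $\log(1/\alpha)\le\gamma$ or $L/R^2\le e^{4\gamma}$. In both cases $\Lambda\le5\gamma R^2$.

We also have $\Lambda\le e^2Le^{-2\gamma}$. For $\gamma=1$ this is just $\Lambda\le L$. For $\gamma>1$ it follows from $Le^{-2\gamma}\ge R^2e^{2\gamma}\ge5\gamma R^2$.

Consequently, for a small absolute constant $c>0$, conditions (10) and (11) hold whenever $M\le c\min\{\Lambda,N^c\}$. The first condition in (10) implies $M\le Q$, so there are at most $N$ states. Let $M$ be the largest power of two in this range. If no such $M\ge2$ exists, use $\Delta_\alpha\ge0$ instead. This proves the lower bound in (4).

If $L\le N$ or $\alpha\ge1/N$, then $\Lambda=O(R^3)$, and so $\log\Lambda\le c\log N+O(1)$. Also $\Lambda\ge(\log2)^3$ always. Hence (4) gives $\Delta_\alpha=\log\Lambda+O(1)$.

**The limit $N\to\infty$.** Let $\alpha<1$, and take $\mathcal M(M,Q)$ with $M=L+1$ and $S_t=\{t\}$. Suppose that a clustering has $\max_t\rho_\alpha(e_t)\le\log M$. By (6), (2) and the martingale property,
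$$\mathbb E\Big|\mu_1(t)-\frac1M\Big|\le\mathbb E\Big|\mu_t(t)-\frac1M\Big|\le\frac{2\log M}{(1-\alpha)r},\qquad 1\le t\le L .$$
These $L$ coordinates determine $\mu_1$. So $\mathbb E\|\mu_1-u\|_1\to0$ as $Q\to\infty$, uniformly over such clusterings. It follows that $\rho_\alpha(e_1)\ge\mathbb E\mathcal H(\mu_1)=\log(L+1)-o(1)$, matching the first bound of Appendix A.3. □

### A.5 Proof of Theorem 4

**Lower bound.** An optimal risk ratio $\xi$ for $\hat h_t$ can be taken to be a function of $a_{0:t}$, by replacing it with its conditional expectation. It is then a function of $y_{1:t}$. By Lemma 1,
$$\rho_\alpha(\bar h_t)\ge\mathbb E\big[\xi\,\mu_t[h_t]\big]=\mathbb E[\xi h_t]=\mathbb E[\xi\hat h_t]=\rho_\alpha(\hat h_t).$$

**Upper bound.** For $1\le s\le L$ and an action sequence $\mathbf a$, let
$$f_{s,\mathbf a}=(h_s-\hat h_s)\,\mathbf 1\{a_{0:s}=\mathbf a\}.$$
We maintain two properties: $a_{0:t}$ is constant on the support of $\mu_t$, and $\mu_t[f_{s,\mathbf a}]=0$ for all $s\ge t$ and all $\mathbf a$. Both hold at $t=0$.

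At time $t$, first split $\mu_{t-1}^+$ into its conditional distributions given $a_t$. For $s\ge t$, the function $f_{s,\mathbf a}$ has mean zero and vanishes on all but at most one of these pieces. It therefore has mean zero on each piece.

On a given piece, only sequences $\mathbf a$ that extend $a_{0:t}$ matter. For $t<L$, the number of such functions with $s\ge t$ is at most
$$\sum_{s=t}^{L-1}|\mathcal A|^{s-t}+|\mathcal A|^{L-1-t}\le3|\mathcal A|^{L-1-t}-1 .$$
For $t=L$ there is one. Decompose each piece into vertices that preserve these means, and implement the whole decomposition by Lemma 2.

Both properties persist, and $|\operatorname{supp}\mu_t|\le3|\mathcal A|^{\max\{L-1-t,0\}}$. The constraint with $s=t$ reads $\mu_t[h_t]=\hat h_t$. Lemma 1 gives (5).

**Optimality.** Put $M=|\mathcal A|^{L-2}$ and $r=\log Q$. The state holds a clock, a fixed uniform word $i\in\mathcal A^{L-2}$, a word $w$, and a coordinate $j$. The word $w$ starts empty and gains an independent uniform symbol at each of the times $2,\dots,L-1$. The coordinate $j$ equals $1$, except that at time $L$ it is drawn uniformly from $[Q]$ if $w=i$. Everything but $j$ is observed. The policy plays a fixed action at times $0$ and $1$, and afterwards plays the newest symbol of $w$.

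Then $\hat h_1=0$ and $\hat h_L=r/M$. Also $\bar h_1=\mathcal H(\mu_1)$ and $\bar h_L\ge rp$, where $p=\mathbb P(i=w\mid y_{1:L})$ and $w$ now denotes the final word. If $\rho_\alpha(\bar h_L)-\rho_\alpha(\hat h_L)\ge\log M$, we are done. Otherwise (2) gives
$$\mathbb E|p-1/M|\le\frac{2\log M}{(1-\alpha)r}.$$

The clustering is executable, so $(y_1,w)$ is a function of $y_{1:L}$. Since $w$ is independent of $(i,y_1)$, we have $\mathbb E[p\mid y_1,w]=\mu_1(w)$. Jensen's inequality then gives $\frac1M\mathbb E\|\mu_1-u\|_1\le\mathbb E|p-1/M|$. For $Q$ large enough, independently of the clustering, it follows that
$$\rho_\alpha(\bar h_1)-\rho_\alpha(\hat h_1)\ge\mathbb E\mathcal H(\mu_1)\ge\log M-\varepsilon .\qquad\square$$
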